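# A direct proof of finite termination of Kiwiel's decomposition method for dual block-angular linear programs

Claude

*Autonomous unpublished manuscript*

We give a short, complete proof that Kiwiel's decomposition method stops at a minimizer after finitely many iterations. The assumptions are his: the partial objectives are finite-valued and polyhedral, their subgradient mappings take finitely many values, their sum is bounded below, the descent parameter is one and the stopping tolerance is zero. One inequality settles both the serious steps and the stopping test, so no convergence theory for proximal point or bundle methods is needed. The proof also bounds the number of iterations.

## 1. Introduction

Consider the dual block-angular linear program

$$
\text{minimize } \sum_{i\in I}\langle c^i,z^i\rangle \quad\text{subject to}\quad A_iz^i+B_ix\le b^i,\quad i\in I=\{1,\dots,n\}, \tag{1.1}
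$$

in the variables $z^i\in R^{n_i}$ and $x\in R^N$. Eliminating the $z^i$ leaves the problem of minimizing $f=\sum_{i\in I}f_i$ over $R^N$, where the convex polyhedral functions

$$
f_i(x)=\min\{\langle c^i,z^i\rangle : A_iz^i\le b^i-B_ix\} \tag{1.2}
$$

are assumed to be finite everywhere. A subgradient $g_i(y)\in\partial f_i(y)$ is available at each point $y$. It defines the linearization

$$
\bar f_i(x;y)=f_i(y)+\langle g_i(y),x-y\rangle\le f_i(x).
$$

At iteration $k$, Kiwiel's method [5] holds a center $x^k$ and $n$ models of $f$. The $i$-th model keeps $f_i$ exact and linearizes the other terms at selected trial points $y^j$:

$$
F_i^k(x)=f_i(x)+\max_{j\in J_i^k}\ \sum_{l\ne i}\bar f_l(x;y^j)\le f(x). \tag{1.3}
$$

For each $i$ the method solves the subproblem

$$
\text{minimize } F_i^k(x)+\tfrac12|x-x^k|^2 \quad\text{over } x\in R^N, \tag{1.4}
$$

written as a quadratic program in $(z^i,u,x)$:

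$$
\text{minimize } \langle c^i,z^i\rangle+u+\tfrac12|x-x^k|^2 \tag{1.5a}
$$

$$
\text{subject to } A_iz^i+B_ix\le b^i, \tag{1.5b}
$$

$$
\sum_{l\ne i}\bar f_l(x;y^j)\le u,\quad j\in J_i^k. \tag{1.5c}
$$

The average of the $n$ minimizers is then accepted as the new center (a serious step) or rejected (a null step).

Finite termination, under the assumptions recalled in Section 3, is Theorem 3.1 of [5]. The proof outlined there treats null steps by reference to Lemma 3.5 of [6]. The rest depends on three further results:

- an optimality estimate from [6], which justifies the stopping test;
- the assertion that every serious step is an exact proximal step for $f$;
- Rockafellar's finite convergence theorem for the proximal point method [9, Proposition 8].

We replace all three by inequality (3.4), which takes a few lines to prove. It says that each subproblem predicts either a decrease of at least a fixed amount or a value no greater than $\inf f$. This bound survives averaging, so we never have to identify the averaged point or show that the centers converge. Null steps are handled by averaging one affine function.

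The ingredients are classical, and our contribution is the shorter route through them. The division into null and serious steps, and the growth of the subproblem values at null steps, are taken from [5]. The same principle of no repetition underlies the algorithms of Wolfe [11] and of Zhou, Gupta and Udell [12]. Closest to our treatment of serious steps is Ruszczyński's analysis of a different method, regularized decomposition [10] (see [2, Section 5.2]). It first obtains convergence of the centers from proximal point theory, and then uses the finite number of normal cones of the subproblems. We borrow the second idea and dispense with the first. Related termination results for bundle methods are given in [1, 7]. The fact that small subgradients of a polyhedral function occur only at minimizers is familiar from the proximal point method [3, 9]. The estimate of the predicted decrease by the squared step length is also standard; see, e.g., [8, (4.7)].

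Section 2 recalls the algorithm, Section 3 proves the theorem, and Section 4 concludes.

We write $|\cdot|$ for the Euclidean norm and $\partial$ for the subdifferential. The only results used without proof are three textbook facts (see, e.g., [4]).

(a) If $F$ is the maximum of finitely many affine functions, then $\partial F(y)$ is the convex hull of the gradients of those that attain the maximum at $y$.

(b) If $F:R^N\to R$ is convex and $x\in R^N$, then $F+\frac12|\cdot-x|^2$ has a unique minimizer $y$, and $x-y\in\partial F(y)$.

(c) The Karush–Kuhn–Tucker conditions are necessary and sufficient for optimality in a convex quadratic program.

## 2. The method

In the notation above, the algorithm of [5] reads as follows.

**ALGORITHM 2.1.**

STEP 0 (INITIALIZATION). Choose $x^1\in R^N$, a tolerance $\varepsilon_s\ge0$ and a descent parameter $m\in(0,1]$. Start with $k=1$, $y^1=x^1$ and all $J_i^1=\{1\}$.

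STEP 1 (SUBPROBLEMS). Solve (1.5) for every $i\in I$. Let $y^{k+1,i}$ be the $x$-part of the solution, and let $\hat J_i^k$ index the constraints (1.5c) whose Lagrange multipliers are nonzero. Put

$$
t_i^k=F_i^k(y^{k+1,i}),\qquad v_i^k=t_i^k-f(x^k),
$$

$$
y^{k+1}=\frac1n\sum_{i\in I}y^{k+1,i},\qquad v^k=\frac1n\sum_{i\in I}v_i^k.
$$

STEP 2 (STOPPING TEST). Stop if $\max_{i\in I} v_i^k\ge-\varepsilon_s$.

STEP 3 (DESCENT TEST). Take the serious step $x^{k+1}=y^{k+1}$ when $f(y^{k+1})\le f(x^k)+mv^k$, and the null step $x^{k+1}=x^k$ when this fails.

STEP 4 (NEW MODELS). Put $J_i^{k+1}=\hat J_i^k\cup\{k+1\}$ for all $i$, and begin iteration $k+1$ at Step 1.

Minimizing (1.5) over $z^i$ and $u$ gives (1.4). In particular, $t_i^k=f_i(y^{k+1,i})+u_i^k$, where $u_i^k$ is the optimal $u$, so $v_i^k$ agrees with its definition in [5]. The common optimal value of (1.4) and (1.5) is

$$
w_i^k=t_i^k+\tfrac12|y^{k+1,i}-x^k|^2.
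$$

Any choice of Lagrange multipliers is allowed in Step 1. Those of (1.5c) sum to one, by stationarity in $u$, so $\hat J_i^k$ is never empty.

## 3. Convergence

As in [5], we assume that each mapping $g_i$ takes finitely many values. This provides two constants, $M$ and $\delta$, which do not depend on $x^1$.

Two linearizations of $f_i$ with the same gradient coincide, because each lies below $f_i$ and touches it. Hence there are only finitely many, say $q$, affine functions obtained by summing one linearization of each of $f_1,\dots,f_n$. Since $f_i$ is the maximum of its linearizations, every model (1.3) is the maximum of some of these $q$ functions. Thus the tuple $(F_1^k,\dots,F_n^k)$ has at most $M=2^{nq}$ possible values.

By (a), the subdifferentials of all possible models form a finite family of polytopes. Each polytope that misses the origin has positive distance from it. So there is $\delta>0$ such that, for every model $F$ and every $y$,

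$$
p\in\partial F(y)\ \text{ and }\ |p|^2<\delta\quad\Longrightarrow\quad 0\in\partial F(y). \tag{3.1}
$$

**THEOREM 3.1.** *Let each $f_i$ be finite-valued and polyhedral, let each $g_i$ take finitely many values, and let $f^*=\inf f>-\infty$. Then Algorithm 2.1 with $\varepsilon_s=0$ and $m=1$ stops at a point $x^k$ that minimizes $f$. It takes at most*

$$
K=\left\lceil \frac{f(x^1)-f^*}{\delta}\right\rceil
$$

*serious steps and at most $(K+1)M$ iterations.*

**Proof.** Since $m=1$, the test of Step 3 reads

$$
f(y^{k+1})\le\frac1n\sum_{i\in I}t_i^k. \tag{3.2}
$$

(i) *At most $M$ consecutive iterations have the same center.* Let iteration $k$ end in a null step. The affine function $L=\sum_{l\in I}\bar f_l(\cdot\,;y^{k+1})$ lies below every new model $F_i^{k+1}$, because $k+1\in J_i^{k+1}$ and $\bar f_i(\cdot\,;y^{k+1})\le f_i$. As (3.2) fails,

$$
\frac1n\sum_{i\in I}L(y^{k+1,i})=L(y^{k+1})=f(y^{k+1})>\frac1n\sum_{i\in I}t_i^k.
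$$

Therefore

$$
F_i^{k+1}(y^{k+1,i})>t_i^k\quad\text{for some } i. \tag{3.3}
$$

Deleting the constraints (1.5c) with zero multipliers preserves the Karush–Kuhn–Tucker conditions. By (c) and (b), the point $y^{k+1,i}$ thus remains the unique minimizer in (1.4), with value $w_i^k$, when $J_i^k$ is replaced by $\hat J_i^k$. Adding the index $k+1$ cannot lower the model, and $x^{k+1}=x^k$. Hence, for all $i$ and $x$,

$$
F_i^{k+1}(x)+\tfrac12|x-x^{k+1}|^2\ge w_i^k,
$$

with strict inequality if $x\ne y^{k+1,i}$. For the index in (3.3), the inequality is strict at $y^{k+1,i}$ too. Taking $x=y^{k+2,i}$ and summing over $i$ gives $\sum_i w_i^{k+1}>\sum_i w_i^k$. This sum is determined by the center and the tuple of models, so no tuple recurs while the center stays fixed.

(ii) *There are at most $K$ serious steps, and the method can stop only at a minimizer.* Both claims follow from the inequality

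$$
t_i^k\le\max\{f^*,\ f(x^k)-\delta\}\quad\text{for all } i \text{ and } k. \tag{3.4}
$$

To prove it, put $p=x^k-y^{k+1,i}$, so that $p\in\partial F_i^k(y^{k+1,i})$ by (b), and recall that $F_i^k\le f$. If $|p|^2<\delta$, then (3.1) gives $t_i^k=\min F_i^k\le f^*$. Otherwise the subgradient inequality gives

$$
f(x^k)\ge F_i^k(x^k)\ge t_i^k+|p|^2\ge t_i^k+\delta.
$$

At a serious step we have $v^k<0$, since the method did not stop, and so $f(x^k)>f(x^{k+1})\ge f^*$. Moreover, (3.2) and (3.4) yield

$$
f(x^{k+1})\le\max\{f^*,\ f(x^k)-\delta\}.
$$

Each serious step therefore lowers the nonnegative integer $\lceil (f(x^k)-f^*)/\delta\rceil$, which starts at $K$ and is unchanged by null steps.

If the method stops at iteration $k$, then $f(x^k)\le t_i^k$ for some $i$, and (3.4) forces $f(x^k)=f^*$.

By (ii) there are at most $K+1$ successive centers, and by (i) each is used for at most $M$ iterations. ■

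The bound on serious steps can be attained. Take $n=N=1$ and $f(x)=|x|$, with subgradients $\pm1$. Then $\delta=1$ is admissible, the model is exact, and the method takes exactly $\lceil|x^1|\rceil$ serious steps. The constant $M$, by contrast, is a crude count and is not meant to predict practical performance.

## 4. Conclusions

Kiwiel's finite termination theorem follows, under its original assumptions, from two counts. A fixed center never meets the same tuple of models twice, and each change of center either reaches the minimum or lowers the objective by at least a fixed amount. The argument uses neither the companion paper [6] nor the theory of the proximal point method, and it adds an iteration bound to the original statement.
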